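\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\K{\mathcal{K}}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\la{\langle}
\def\ra{\rangle}
\def\QVI{\mathbf{QVI}}
\def\h{\hfill$\triangle$\medskip}
\def\pf{\noindent{\bf Proof}. }
\newcommand{\step}[2]{\par\smallskip\noindent{\bf Step~#1:} {\em #2.}}

\title{Nonuniqueness and Divergence of the Regularization for the Sandpile Quasi-variational Inequality on a Smooth Surface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prigozhin's model of a pile growing on a steep surface is a quasi-variational inequality with a discontinuous bound on the Euclidean norm of the gradient. It is usually analyzed and controlled after interpolating this bound across a layer of thickness $\ve$. We show that the limit $\ve\downarrow0$ need not exist. For every bounded Lipschitz domain in the plane, every time horizon, and every continuous time-independent source $f\ge0$, $f\not\equiv0$, we construct a $C^\infty$ surface, flat near the boundary, on which two subsequences of the regularized solutions deposit all but an arbitrarily small prescribed fraction of the material in two disjoint regions. One surface works for the standard linear interpolation and for a whole class of nondegenerate Lipschitz interpolations. The cluster points form a continuum of solutions to the original inequality, and no selection of solutions depends continuously on the surface, even in the $C^\infty$ topology. The optimal values and optimal controls of the regularized surface design problem can diverge as well, already when the admissible controls form a segment of smooth surfaces.
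\end{abstract}

\section{Introduction}

Granular material poured on a rigid surface piles up at slopes that do not exceed its angle of repose, while the uncovered part of the surface may be steeper. In Prigozhin's model \cite{P}, the height of the pile therefore solves an {\em evolutionary quasi-variational inequality} (QVI) whose gradient bound jumps where the pile leaves the surface. Antil, Arndt, Mordukhovich, Nguyen, and Rautenberg \cite{AAMNR} use the surface as a {\em control}, with the aim of keeping a given region free of material. They interpolate the bound across a layer of thickness $\ve$, as was done in \cite{BP}, and derive optimality conditions after further smoothing and discretization. They leave open the {\em convergence of the regularization} of the gradient constraint, which is needed to return to the original problem. Behind this lies the older question of whether the original QVI has {\em at most one solution} on a steep surface.

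We answer both questions in the negative. Fix any bounded planar Lipschitz domain, any time horizon, and any continuous time-independent source $f\ge0$, $f\not\equiv0$, for instance $f\equiv1$. Slopes are measured in the Euclidean norm. Theorem~\ref{t:main} provides a surface $y_0\in C_c^\infty(\Omega)$ and disjoint regions $\Omega_+,\Omega_-$ with the following properties.
\begin{itemize}
\item The regularized problem has a unique solution $y_\ve$. Almost all of the material settles in $\Omega_+$ along one sequence $\ve\downarrow0$, and in $\Omega_-$ along another. The same surface works for all the interpolations of Definition~\ref{d:profile}, including the linear one of \cite{AAMNR,BP}.
\item The cluster points of $y_\ve$ form a {\em continuum of solutions} to the original QVI, in the function spaces used in \cite{AAMNR}.
\item Arbitrarily small smooth perturbations of $y_0$ force every solution of the original QVI to fill $\Omega_+$, and other such perturbations force it to fill $\Omega_-$. Hence no additional selection rule can produce a control-to-state map that is continuous at $y_0$.
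\end{itemize}
Theorem~\ref{t:control} then gives admissible sets of controls for which the regularized {\em optimal values} and {\em optimal controls} diverge.

The mechanism is as follows. A steep bank meets a saturated pile along a straight shoreline whose slope is exactly critical. Material sliding down the bank turns along the shoreline, so that a distributed source is focused into a band of width $O(\ve)$. This band runs into the apex of a second, roof-shaped pile, which has two outlets at the same height. Ripples of depth $\ve$ behind an outlet raise its effective level by at least $\ve/2$, whereas a staircase raises it by at most $\ve/4$. The difference suffices to divert the whole band. We exchange the two reliefs from one scale to the next, with amplitudes that decay fast enough for the surface to be smooth. Preventing selection by structures that act differently along two sequences of scales is an idea known from transport equations with rough velocity fields \cite{CCSp,CCSo}. Here the data are smooth, and the singularity is created by the pile itself.

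Section~\ref{s:form} states the problems and discusses earlier work. Section~\ref{s:reg} contains auxiliary results on the regularized solutions and their cluster points. Section~\ref{s:streams} develops two tools for following the moving material. The switch described above is built and analyzed in Section~\ref{s:switch}, and the main theorems are proved in Section~\ref{s:main}. Section~\ref{s:concl} comments on their scope.

\section{Problem Formulation and Regularization}\label{s:form}

Throughout, $\Omega\subset\R^2$ is a bounded Lipschitz domain, $T>0$, and $f\in C(\overline\Omega)$ is nonnegative and not identically zero. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Dividing the heights, $f$, and $\ve$ by the tangent of the angle of repose, we take the critical slope to be $1$. A {\em supporting surface} is a function $y_0\in C^1_c(\Omega)$, and its excess slope is
\[
a:=(|\nabla y_0|-1)^+.
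\]
Functions that vanish on $\partial\Omega$ are extended by zero to $\R^2$.

\begin{defn}{\bf(interpolation profiles).}\label{d:profile}
A profile is a nonincreasing Lipschitz function $\rho\colon\R\to[0,1]$ such that $\rho=1$ on $(-\infty,0]$, $\rho=0$ on $[1,\infty)$, and, for some $\kappa>0$,
\[
0<\rho(r)\le1-\kappa r\quad\text{for }0\le r<1.
\]
\end{defn}

Put $\rho_\ve(r):=\rho(r/\ve)$ for $\ve>0$, and let $\rho_0$ be the characteristic function of $(-\infty,0]$. For $\ve\ge0$ and continuous $u$, define
\[
M_\ve(u):=1+a\,\rho_\ve(u-y_0),\qquad
\K_\ve(u):=\big\{v\in H_0^1(\Omega)\;\big|\;|\nabla v|\le M_\ve(u)\text{ a.e.}\big\}.
\]
We call $u$ {\em feasible} if $u\in\K_\ve(u)$. The sets $\K_\ve(u)$ shrink as $u$ increases, and they all lie in the compact convex subset $\K_0(y_0)$ of $C(\overline\Omega)$.

Let $\mathcal Y$ be the space of those $y\in C([0,T]\times\overline\Omega)$ that vanish on $\partial\Omega$ and are Lipschitz as maps from $[0,T]$ to $L^1(\Omega)$. For a.e.\ $t$, their difference quotients converge weak$^*$ to a finite measure $\partial_ty(t)$ on $\Omega$; measure-valued time derivatives are also used in \cite{RS}. If $\Psi\in C^1(\R)$ and $\Psi'(0)=0$, then $t\mapsto\int_\Omega\Psi(y(t))$ is Lipschitz with derivative $\la\partial_ty,\Psi'(y)\ra$. Indeed, its difference quotient pairs that of $y$ with a function converging uniformly to $\Psi'(y(t))$.\medskip

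\textbf{Problem} $(\QVI_\ve(y_0))$. Find $y\in\mathcal Y$ such that $y(0)=y_0$, each $y(t)$ is feasible, and for a.e.\ $t$
\begin{equation}\label{qvi}
\la\partial_ty(t)-f,v-y(t)\ra\ge0\quad\text{for all }v\in\K_\ve(y(t)).
\end{equation}

The case $\ve=0$ is Prigozhin's problem. The case $\ve>0$ with $\rho(r)=1-r$ on $[0,1]$ is the regularization of \cite[Section~2]{AAMNR} and \cite[(1.11)]{BP}. (The preliminary approximation of the surface by a $C^1$ function in \cite{BP} is not needed here.) The cost functional of \cite{AAMNR} leads to the following problem.\medskip

\textbf{Problem} $(\mathbb P_\ve)$. Given $\sigma>0$, an open set $\Omega_0\subset\Omega$, and $y_0^{\rm ref}\in\mathcal A\subset C^1_c(\Omega)$,
\begin{align*}
&\text{minimize}\quad\int_0^T\!\!\int_{\Omega_0}(y-y_0)\,dx\,dt+\frac\sigma2\|y_0-y_0^{\rm ref}\|_2^2\\
&\text{subject to}\quad y_0\in\mathcal A\ \text{ and }\ y\text{ solves }\QVI_\ve(y_0).
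\end{align*}

If $a\equiv0$, then \eqref{qvi} is a variational inequality and has a unique solution \cite{AEW,P}. For steep surfaces and $\ve>0$, existence was proved by Rodrigues and Santos \cite{RS} and by Barrett and Prigozhin \cite{BP}, whose computations support the regularization; see also \cite{BP2}. The case $\ve=0$ is recorded as open in \cite{AAMNR,MRS,RS2}. It is observed in \cite{BP} that uniqueness is lost when a surface that is steep at $\partial\Omega$ lets material enter from outside. That effect is absent for our surfaces, by Theorem~\ref{t:comp}(i). Focusing of transport rays at the endpoint of a wall was described for a flat table in \cite{CF}.

\section{The Regularized Problem and Its Cluster Points}\label{s:reg}

The results of this section are auxiliary. They make $y_\ve$ well defined and allow us to pass from its divergence to nonuniqueness for $\ve=0$.

\begin{thm}{\bf(mass bound and saturation).}\label{t:comp}
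Let $\ve\ge0$, and let $y$ solve $\QVI_\ve(y_0)$.

{\rm(i)} For a.e.\ $t$, the measure $\partial_ty(t)$ is nonnegative and has mass at most $\|f\|_1$.

{\rm(ii)} Let $z\ge y_0$ be Lipschitz and vanish on $\partial\Omega$. If $|\nabla z|\le1$ and $f\ge c>0$ a.e.\ on $\{z>y_0\}$, then $y(t)\ge z$ for $t\ge t_0:=\max(z-y_0)/c$.
\end{thm}
\pf Suppose that $\underline y\in\mathcal Y$ has feasible values and $\partial_t\underline y\le f$. Then $v:=\max(y,\underline y)$ belongs to $\K_\ve(y)$, and so
\[
\frac{d}{dt}\,\frac12\|(\underline y-y)^+\|_2^2\le\la f-\partial_ty,v-y\ra\le0.
\]
The choice $\underline y\equiv y(s)$ shows that $y(t)\ge y(s)$ for $t\ge s$. The choice $\underline y(t)=\max(y_0,z-c(t_0-t)^+)$ proves (ii).

Near $\partial\Omega$ we have $y\ge y_0=0$. For small $\delta>0$, put $v:=\max(y-\delta,-{\rm dist}(\cdot,\partial\Omega))$ within distance $\delta$ of $\partial\Omega$, and $v:=y-\delta$ in the rest of $\Omega$. Then $v\in\K_\ve(y)$, and $(y-v)/\delta\to1$ boundedly in $\Omega$. Thus \eqref{qvi} gives the mass bound.\h

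A function $y\in\mathcal Y$ that is nondecreasing in time and has feasible values satisfies \eqref{qvi} if and only if
\begin{equation}\label{evi}
\frac12\|y(t)-v\|_2^2-\frac12\|y(s)-v\|_2^2\le\int_s^t\la f,y(r)-v\ra\,dr
\quad\text{for all }s<t,\ v\in\K_\ve(y(t)).
\end{equation}
In one direction we integrate \eqref{qvi}, using $\K_\ve(y(t))\subset\K_\ve(y(r))$. In the other we divide by $t-s$ and let $s\uparrow t$.

\begin{thm}{\bf(well-posedness of the regularized QVI).}\label{t:reg}
For $\ve>0$, problem $\QVI_\ve(y_0)$ has a unique solution $y_\ve$. It depends continuously, in the uniform norm, on $\ve>0$ and on $y_0$ in the $C^1$ norm.
\end{thm}
\pf We construct the solution by the implicit Euler scheme, which is needed again below.
\step{1}{Existence} If $z_n\to z$ uniformly, then $M_\ve(z_n)\to M_\ve(z)\ge1$ uniformly. As in \cite{RS}, this gives
\begin{equation}\label{scale}
(1-o(1))\K_\ve(z)\subset\K_\ve(z_n)\subset(1+o(1))\K_\ve(z).
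\end{equation}
Hence the $L^2$ projection of a fixed function onto $\K_\ve(z)$ depends continuously on $z$. Given a time step $\tau$ dividing $T$ and $u^0:=y_0$, Schauder's theorem yields feasible $u^1,u^2,\ldots$ with
\begin{equation}\label{euler}
\la\mu^j-f,v-u^j\ra\ge0\quad\text{for all }v\in\K_\ve(u^j),\qquad\mu^j:=(u^j-u^{j-1})/\tau.
\end{equation}
Testing with $\max(u^j,u^{j-1})$ gives $\mu^j\ge0$, and the last test function in the proof of Theorem~\ref{t:comp} gives $\|\mu^j\|_1\le\|f\|_1$. The $L^1$ and uniform topologies agree on the compact set $\K_0(y_0)$. Thus the piecewise linear interpolants are equicontinuous, and a subsequence converges uniformly as $\tau\downarrow0$ to a nondecreasing $y\in\mathcal Y$. For $i<l$ and $v\in\K_\ve(u^l)$, summation of \eqref{euler} gives
\[
\frac12\|u^l-v\|_2^2-\frac12\|u^i-v\|_2^2\le\tau\sum_{j=i+1}^l\la f,u^j-v\ra.
\]
By \eqref{scale}, the limit has feasible values and satisfies \eqref{evi}.

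\step{2}{Uniqueness and continuity} We use a logarithmic cutoff in the manner of Yamada and Watanabe \cite{YW}. For $0<\delta<1$, let $\beta(0)=0$, $\beta'(r)=\delta/r$ on $(\delta,\sqrt\delta)$, and $\beta'=0$ elsewhere. Let $y^1,y^2$ be solutions and $z:=y^1-y^2$. Since $0\le\beta'\le1$ and $r\beta'(r)\le\delta$, while $M_\ve$ is nonincreasing and Lipschitz in its argument, we have
\[
y^2+\beta(z)\in\K_\ve(y^2),\qquad\frac{y^1-\beta(z)}{1+C\delta}\in\K_\ve(y^1)
\]
with $C$ independent of $\delta$. Adding the two inequalities \eqref{qvi} gives $\la\partial_tz,\beta(z)\ra\le C'\delta$. Integrate in time, divide by $\max\beta=\frac\delta2|\log\delta|$, and let $\delta\downarrow0$. This yields $z^+=0$, and $z=0$ by symmetry.

Finally, \eqref{scale} remains valid when $\ve>0$ and $y_0$ vary along convergent sequences. Compactness, \eqref{evi}, and uniqueness then give the continuity.\h

\begin{thm}{\bf(cluster points solve the original QVI).}\label{t:cluster}
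The cluster points of $y_\ve$ as $\ve\downarrow0$ form a nonempty, compact, and connected subset of $C([0,T]\times\overline\Omega)$. Each of them solves $\QVI_0(y_0)$ and has $\partial_ty\in L^2(0,T;H^{-1}(\Omega))$.
\end{thm}
\pf By Theorems~\ref{t:comp} and \ref{t:reg}, the curve $\ve\mapsto y_\ve$ is continuous and has relatively compact range. This proves the first assertion. Every cluster point lies in $\mathcal Y$ and is nondecreasing in time.

\step{1}{Convergence of the constraint sets} Let $\ve_n\downarrow0$, let $u_n\ge y_0$ be feasible for $\ve_n$, and let $u_n\to u$ uniformly. Put $w_n:=u_n-y_0$ and $w:=u-y_0$. On compact subsets of $\{w>0\}$ we have $|\nabla u_n|\le1$ for large $n$, and $\nabla u=\nabla y_0$ a.e.\ on $\{w=0\}$. Thus $u\in\K_0(u)$. We claim that each $v\in\K_0(u)$ is a uniform limit of functions $v_n\in\K_{\ve_n}(u_n)$.

Fix $\delta\in(0,1)$. Cover the compact set $\{a\ge\delta\}$ by finitely many open discs $U_j$, and choose unit vectors $e_j$, so that the concentric discs of twice the radius lie in $\Omega$ and on them
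\[
a\ge\delta/2,\qquad-\nabla y_0\cdot e_j\ge1+a-\delta^2/4.
\]
Along segments with direction $e_j$ in the larger disc, $w_n'\ge a(1-\rho_{\ve_n}(w_n))-\delta^2/4$. If $\rho_{\ve_n}(w_n(x))<1-\delta$ at some $x\in U_j$, then $w_n$ increases at a rate of at least $\delta^2/4$ from $x$ onward, because this inequality persists as $w_n$ grows. Consequently, for small fixed $\ell>0$ and for $\|w_n-w\|_\infty<\ell\delta^2/4$,
\begin{equation}\label{upstream}
x\in U_j,\quad w(x+\ell e_j)=0\quad\Longrightarrow\quad M_{\ve_n}(u_n)(x)\ge1+(1-\delta)a(x).
\end{equation}
Take nonnegative $\chi_j\in C_c^\infty(U_j)$ whose sum is at most $1$ and equals $1$ on $\{a\ge\delta\}$, and set
\[
v^\ell:=v+\sum_j\chi_j\,\big(v(\cdot+\ell e_j)-v\big).
\]
Up to an error $O(\ell)$, the vector $\nabla v^\ell(x)$ is a convex combination of the vectors $\nabla v(x+\ell e_j)$ with $x\in U_j$ and, only when $a(x)<\delta$, of $\nabla v(x)$. Moreover, $|\nabla v(x+\ell e_j)|\le1$ unless $w(x+\ell e_j)=0$. By \eqref{upstream} and the continuity of $a$, we get $|\nabla v^\ell|\le M_{\ve_n}(u_n)+C\delta$ for small $\ell$ and then large $n$, where $C:=2+\|a\|_\infty$. Hence $v^\ell/(1+C\delta)\in\K_{\ve_n}(u_n)$, and a diagonal argument proves the claim.

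We may now pass to the limit in \eqref{evi} for fixed $s<t$. Thus every cluster point solves $\QVI_0(y_0)$.

\step{2}{A nonconcentration estimate for the Euler scheme} Consider \eqref{euler}, and put $w^j:=u^j-y_0$. These functions have the Lipschitz constant $L_0:=2(1+\|a\|_\infty)$. Let $w^{j-1}(x)\ge2\ve$ and $\ell:=w^{j-1}(x)/(4L_0)$. We show that
\begin{equation}\label{growth}
\int_{B(x,r)}(\mu^j-\|f\|_\infty)^+\le72\,\frac r\ell\,\|f\|_1\quad\text{for all }r>0.
\end{equation}
We may assume $r\le\ell$. Both $u:=u^j$ and $u^{j-1}$ are $1$-Lipschitz on $B(x,2\ell)\subset\Omega$. For $p,z$ in this disc,
\begin{equation}\label{ray}
u(p)=u(z)+|p-z|\quad\Longrightarrow\quad\mu^j(p)\ge\mu^j(z).
\end{equation}
Each $z\in B(x,\ell)$ with $\mu^j(z)>\|f\|_\infty$ admits a unit vector $e$ with $u(z+\ell e)=u(z)+\ell$. Otherwise, for small $\delta>0$, the function equal to $\min(u,u(z)-\delta+|\cdot-z|)$ in $B(z,\ell)$ and to $u$ elsewhere would belong to $\K_\ve(u)$. By \eqref{ray} and compactness, it would differ from $u$ only where $\mu^j>\|f\|_\infty$, contrary to \eqref{euler}.

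We next use the standard estimate for the directions of transport rays \cite{CFM}. Let $(z,e)$ and $(z',e')$ be two such pairs, let $s\in[\ell/4,\ell/2]$, and put $p:=z+se$, $p':=z'+se'$. Comparing $u$ at $p\pm\frac\ell4e$ and $p'\mp\frac\ell4e'$ gives
\[
\ell\le\big|\tfrac\ell4(e+e')+(p-p')\big|+\big|\tfrac\ell4(e+e')-(p-p')\big|.
\]
The parallelogram law yields $\frac\ell4|e-e'|\le|p-p'|$, and so $|z-z'|\le3|p-p'|$. For $\lambda\ge\|f\|_\infty$, the set $\{\mu^j>\lambda\}\cap B(x,r)$ is therefore a $3$-Lipschitz image of a subset of $\{\mu^j>\lambda,\ |u-u(x)-s|<r\}$. Integration over $s$ gives
\[
\tfrac\ell4\,\big|\{\mu^j>\lambda\}\cap B(x,r)\big|\le18r\,\big|\{\mu^j>\lambda\}\big|,
\]
and integration over $\lambda$ gives \eqref{growth}.

\step{3}{Time regularity} Take $\tau$ so small that $w^j-w^{j-1}\le\ve$ for all $j$. Let $\nu^j$ equal $(\mu^j-\|f\|_\infty)^+$ on $\{w^{j-1}\ge2\ve\}$ and zero elsewhere. The Green function of $\Omega$ is at most $\frac1{2\pi}\log(R/|x-z|)$ with $R:={\rm diam}\,\Omega$. Using \eqref{growth}, $\|\nu^j\|_1\le\|f\|_1$, and $\min(1,t)\le\sqrt t$, we obtain
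\begin{align*}
\tau\|\nu^j\|_{H^{-1}}^2&\le\frac\tau{2\pi}\int_\Omega\nu^j(x)\int_0^R\Big(\int_{B(x,r)}\nu^j\Big)\frac{dr}r\,dx\\
&\le C\int_{\{w^{j-1}\ge2\ve\}}\frac{w^j-w^{j-1}}{\sqrt{w^{j-1}}}\le3C\int_\Omega\big(\sqrt{w^j}-\sqrt{w^{j-1}}\big).
\end{align*}
The sum over $j$ is bounded independently of $\ve$ and $\tau$. The remainder $\mu^j-\nu^j$ is the sum of a function bounded by $\|f\|_\infty$ and a nonnegative function supported where $w^{j-1}<2\ve$. The latter has space-time integral at most $3\ve|\Omega|$.

Every cluster point $y$ is a uniform limit of such Euler interpolants with $\ve\downarrow0$, and hence $\partial_ty\in L^2(0,T;H^{-1}(\Omega))$. The pairing in \eqref{qvi} can be read in either sense, since Lipschitz elements of $H^1_0(\Omega)$ are limits of test functions both uniformly and in $H^1$.\h

\section{Streams and Estimates along Segments}\label{s:streams}

In this section $\ve\ge0$, the function $u\ge y_0$ is feasible, $w:=u-y_0$, and $m:=M_\ve(u)$. The function $m\ge1$ is bounded and upper semicontinuous on $\R^2$. Let $m_*$ be its lower semicontinuous envelope, so that $m_*=m$ if $\ve>0$. A continuous lower bound for $m$ on an open set is also one for $m_*$.

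Let $d_m(x,z)$ be the infimum of $\int_\gamma m$ over rectifiable curves joining $x$ and $z$. This is a length metric equivalent to the Euclidean one, and so it has minimizing geodesics. By upper semicontinuity, a Lipschitz function $v$ satisfies $|\nabla v|\le m$ a.e.\ if and only if it is $1$-Lipschitz for $d_m$. In that case $|(v\circ\gamma)'|\le m\circ\gamma$ a.e.\ along {\em every} curve $\gamma$ parametrized by arc length.

\begin{defn}{\bf(streams).}
A stream of $u$ is a curve $\gamma$ of finite length, parametrized by Euclidean arc length, such that $(u\circ\gamma)'\le-m_*\circ\gamma$ a.e.
\end{defn}

The next result is a one-sided form of the mass balance on transport sets in the Monge--Kantorovich problem \cite{EG}.

\begin{thm}{\bf(material follows the streams).}\label{t:stream}
Let $\mu\ge0$ be a finite measure on $\Omega$ with $\la\mu-f,v-u\ra\ge0$ for all $v\in\K_\ve(u)$. Let $E\subset F\subset\Omega$ be nonempty compact sets such that every stream starting in $E$ stays in $F$. Then $\mu(F)\ge\int_Ef$.
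\end{thm}
\pf Put $U(x):=\max_{z\in E}(u(z)-d_m(z,x))$. Then $U\le u$, and $A:=\{U=u\}$ contains $E$. If $x\in A$, then $u$ decreases at unit rate with respect to $d_m$ along a geodesic from some $z\in E$ to $x$. This geodesic is a stream, and so $A\subset F$. Since $U\to-\infty$ at infinity, $u-U$ has a positive lower bound outside $\Omega$. Hence $v:=\max(u,U+\delta)\in\K_\ve(u)$ for small $\delta>0$. As $\delta\downarrow0$, the functions $(v-u)/\delta$ converge boundedly to the characteristic function of $A$. Thus $\mu(F)\ge\mu(A)\ge\int_Af\ge\int_Ef$.\h

\begin{thm}{\bf(estimates along segments).}\label{t:seg}
Consider a segment $x+se$ with $s_1\le s\le s_2$ and $|e|=1$. Along it, put $V(s):=u+s$ and $\Phi(s):=y_0+s$, so that $w=V-\Phi$.

{\rm(i)} We have $V(s_1)\le\max\{V(s_2),\,\ve+\max\Phi\}$.

\noindent Suppose in addition that $\nabla y_0$ is parallel to $e$ and $\Phi'\le2$ on the segment.

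{\rm(ii)} We have $w(s_1)\le w(s_2)+\int_{s_1}^{s_2}(\Phi')^+$. In particular, $V(s_1)\le V(s_2)$ if $\Phi'\ge0$.

{\rm(iii)} If $\Phi'\le0$ and $\Phi(s_1)-\Phi(s_2)\ge w(s_2)+\Delta$ with $\Delta>0$, then $w(s_1)\le\ve\exp(-\kappa\Delta/\ve)$. The right-hand side is read as $0$ when $\ve=0$.
\end{thm}
\pf Wherever $V>\ve+\max\Phi$, we have $w>\ve$, hence $m=1$ and $V'\ge0$. This proves (i). Under the additional assumptions $a=(\Phi')^-$, and therefore
\[
w'\ge(\Phi')^-\big(1-\rho_\ve(w)\big)-(\Phi')^+,
\]
which gives (ii). For (iii), choose $s_3$ with $\Phi(s_3)=\Phi(s_1)-\Delta\ge V(s_2)$. By (i) and (ii), $w\le\ve$ on $[s_1,s_3]$. If $\ve>0$, then $w'\ge\kappa|\Phi'|w/\ve$ on this interval, and we integrate.\h

\section{A Smooth Switch}\label{s:switch}

Fix an integer $N\ge100$, and put $\theta:=1/(100N)$ and $b:=\frac14\sin\theta$. Let $S$ be a smooth function with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, and $0\le S'\le2$. We use the nested rectangles
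\begin{align*}
E&:=[-N^2+20N,-20N]\times[1,N],& G&:=[-N^2,1]\times[-1,N+1],\\
Q&:=[-N^2-1,10]\times[-2,N+2],&\widehat Q&:=[-N^2-2,11]\times[-3,N+3].
\end{align*}
Note that $|E|/|\widehat Q|\to1$ as $N\to\infty$. In the two orthonormal coordinate systems
\[
s_\pm:=x_1\cos\theta\pm x_2\sin\theta,\qquad n_\pm:=\pm x_2\cos\theta-x_1\sin\theta,
\]
define the {\em channels}, {\em basins}, and {\em pits}
\begin{gather*}
\Sigma_\pm[c,c']:=\{c\le s_\pm\le c',\ |n_\pm|\le b\}\quad(c\ge\tfrac12),\\
B_\pm:=\{3\le s_\pm\le8,\ |n_\pm|\le3b\},\qquad D_\pm:=\{4<s_\pm<7,\ |n_\pm|<2b\}.
\end{gather*}
These sets lie in the half-planes $\{\pm x_2>0\}$. The two saturated piles will have heights close to $g$ and $\Lambda$, where
\[
g=g(x_1),\quad g(0)=0,\quad g'=-1-S(x_1+2),\qquad\Lambda:=-\max(s_+,s_-).
\]
They will lie in $Q_1:=Q\cap\{x_1\le-2\}$ and $Q_2:=Q\cap\{x_1\ge-1,\ \Lambda\ge-3\}$, respectively.

Choose a smooth function $h$, compactly supported in the interior of $\widehat Q$, such that
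\begin{gather}
h=g-S(-2-x_1)+(x_2+1)S(-3-x_1)\quad\text{on }G,\label{h1}\\
h\le-s_\pm-\tfrac14\ \text{ on }\Sigma_\pm[\tfrac12,\tfrac54],\qquad h=-s_\pm-1+S(s_\pm-2)\ \text{ on }\Sigma_\pm[\tfrac54,6],\label{h2}\\
h\ge g\ \text{ on }\partial Q_1,\qquad h\ge\Lambda\ \text{ on }\partial Q_2,\qquad h\ge-3\ \text{ on }\partial B_\pm.\label{h3}
\end{gather}
These requirements are compatible. The rectangle $G$ meets the channels only where $s_\pm<\frac54$, and there \eqref{h1} gives $-2x_1\le-s_\pm-\frac14$. It meets the boundaries in \eqref{h3} only on $x_1=-2$, where \eqref{h1} gives $g$, and on $x_1=-1$, where it gives $2>\Lambda$. The channels in \eqref{h2} meet those boundaries only on $s_\pm=3$, where \eqref{h2} gives $-3=\Lambda$. Thus, near each point, one of the two formulas or a constant satisfies all the requirements that apply. They are pointwise and convex, so a partition of unity yields $h$.

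We now add the fine reliefs. Let $d_k>0$, $k\ge1$, satisfy
\begin{equation}\label{dk}
d_k\le2^{-k^2-3},\qquad\sum_{j>k}jd_j\le d_k/8.
\end{equation}
Every positive sequence tending to zero has such a subsequence. Put $p_k:=3+2^{-k}$, and divide $[p_k,p_{k-1}]$ into $2k$ equal intervals. A {\em staircase} descends by $d_k$, along a rescaled copy of $S$, on each odd-numbered interval and is constant on the even-numbered ones. A {\em ripple} has the same descents, but climbs back by $d_k$ in the same manner on each even-numbered interval.

Let $\ph_\pm$ be the continuous functions that vanish on $(-\infty,3]$, are constant on $[4,\infty)$, and have the following form on $[p_k,p_{k-1}]$: for even $k$, $\ph_+$ is a staircase and $\ph_-$ is a ripple; for odd $k$, the roles are exchanged. The derivatives of order $i$ on this interval are $O(d_k(2k2^k)^i)$, and so $\ph_\pm\in C^\infty(\R)$. Moreover,
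\begin{equation}\label{phi}
-1\le\ph_\pm\le0,\qquad|\ph_\pm'|\le1,\qquad\ph_\pm(p_k)\ge-d_k/8,\qquad\ph_\pm\le\ph_\pm(p_{k-1})\ \text{ on }[p_{k-1},\infty).
\end{equation}
Take smooth cutoffs $0\le\omega_\pm\le1$ that equal $1$ on $\Sigma_\pm[3,6]$ and are supported in $\{2<s_\pm<7,\ |n_\pm|<2b\}$. For $H>5$, the {\em switch} is
\[
Y:=h+\sum_\pm\omega_\pm\,\big(\ph_\pm(s_\pm)-HS(s_\pm-4)\big).
\]
It agrees with $h$ outside the interiors of $B_\pm$. Finally, for $c\in\{\frac32,3\}$, fix smooth {\em gates} $0\le\xi_\pm^c\le1$ that equal $1$ on the cross-section $\Sigma_\pm[c,c]$ and are supported in $\{|s_\pm-c|<\frac14,\ |n_\pm|<2b\}$. Adding a nonnegative multiple of a gate preserves \eqref{h1} and \eqref{h3}. The functions $h$, $\omega_\pm$, and $\xi^c_\pm$ are chosen depending only on $N$.

\begin{thm}{\bf(routing through the switch).}\label{t:route}
Let $\widehat Q\subset\Omega$ and $y_0=Y+\lambda\xi$ on $\widehat Q$, where $\xi$ is a gate and $0\le\lambda\le2$. Let $u\ge y_0$ be feasible and satisfy
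\begin{equation}\label{sat}
u\ge g\ \text{ on }Q_1,\qquad u\ge\Lambda\ \text{ on }Q_2,\qquad\int_Q(u-y_0)\le2b(H-5).
\end{equation}
Let $\iota\in\{+,-\}$, and assume one of the following:

{\rm(a)} $\xi=\xi_-^{3/2}$, $\lambda\le\frac12$, $\ve=d_k$ with $k\ge k_0$, and $\ph_\iota$ is a ripple on $[p_k,p_{k-1}]$;

{\rm(b)} $0\le\ve\le\ve_0$, and either $\xi=\xi_\iota^3$ with $\lambda>0$, or $\xi=\xi_\iota^{3/2}$ with $\lambda=2$.

\noindent Here $k_0$ depends only on $N,\rho$, and $\ve_0>0$ only on $N,\rho,\lambda$. Then every stream starting in $E$ stays in $Q\setminus D_\iota$. Furthermore, $u-y_0\le C_N$ on $Q\setminus(D_+\cup D_-)$, where $C_N$ depends only on $N$.
\end{thm}
\pf Denote by $o:=-\iota$ the open side, and by $L$ the Lipschitz constant of $\rho$. Put $\delta:=b^2/160$ in case (a) and $\delta:=\lambda b^2/320$ in case (b). Below, $\ve$ is small and $k$ is large in terms of $N$, $\rho$, and $\delta$. We keep the notation $w,m$ of Section~\ref{s:streams} and write $\psi:=u-g$. The labels (i)--(iii) refer to Theorem~\ref{t:seg}.

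\step{1}{Upper bounds, from the open pit back to the shoreline} The rectangle $\Sigma_o[5,6]$ has area $2b$ and diameter less than $2$, and $|\nabla w|\le2$ on it. By \eqref{sat}, $w\le H-1$ there, and so $u+s_o\le-1$. We also have $y_0+s_o\le0$ on the segment $\{n_o=0,\ 0\le s_o\le5\}$. Thus (i) gives
\[
w(0)\le\ve.
\]
On $Q\setminus(D_+\cup D_-)$ the slope of $y_0$, and hence that of $w$, is bounded in terms of $N$ alone. Integration along paths from the origin in this set proves the last assertion of the theorem.

In case (a) we follow the longitudinal lines of the open channel backward. By (i) and \eqref{phi}, $w\le\ve$ at $s_o=p_{k-1}$. The staircase drops by $k\ve$, so (iii) gives $w\le\ve\exp(-\kappa(k-1))\le\ve/8$ at $s_o=p_k$. By (ii) and \eqref{dk}, $u+s_o=w\le\ve/4$ at $s_o=3$. Apply (ii) on $[2,3]$, and then (i) on $[\frac12,2]$, where $y_0+s_o\le-\frac14$ even if the gate is present. We get
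\begin{equation}\label{open}
u+s_o\le\ve/4\quad\text{on }\Sigma_o[\tfrac12,2]\quad\text{in case (a)}.
\end{equation}

In both cases, $w(0,x_2)\le\ve+2|x_2|\le\delta/2$ for $|x_2|\le\delta/8$. Applying (iii) to horizontal segments with $\Delta=\delta/2$ yields
\begin{equation}\label{bare}
\psi=w\le\ve^4\quad\text{on }[-2,-\delta]\times[-\delta/8,\delta/8].
\end{equation}
Continue backward along the line $x_2=-\ve$. On $[-3,-2]$ we use (ii), and for $x_1\le-3$ we use (i) together with $y_0-g\le-\ve$. This gives
\begin{equation}\label{shore}
\psi(x_1,-\ve)\le\ve^4\quad\text{for }-N^2\le x_1\le-2.
\end{equation}

\step{2}{Focusing on the shoreline} On the bank $G\cap\{x_1\le-4\}$ we have $y_0=g+x_2$, $w=\psi-x_2\ge0$, and $m=1+(\sqrt2-1)\rho_\ve(w)$. We claim that
\begin{equation}\label{bank}
m\ge1+\frac{q^2}2,\qquad q:=\frac{\psi}{2(\psi+\ve)}\in(0,\tfrac12],
\end{equation}
on the open set
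\[
O:=\big\{-N^2<x_1<-3N,\ \ -\ve<x_2<N+1,\ \ \ve^2<\psi<N+1\big\}.
\]
Suppose that this fails at $z\in O$. Freeze $q$ at its value there, and consider the path $z+t(1,-q)$. It reaches the line $x_2=-\ve$ at a time
\[
t_*\le(\psi(z)+\ve)/q=2(\psi(z)+\ve)^2/\psi(z)\le2N+5,
\]
and thus without leaving the bank. As long as $m<1+q^2/2$, we have
\[
\frac{d\psi}{dt}\ge1-\Big(1+\frac{q^2}2\Big)^2\ge-\frac32q^2,\qquad\frac{dw}{dt}\ge q-\frac32q^2>0.
\]
Since $w$ increases, the inequality $m<1+q^2/2$ persists up to $t_*$. At that time $\psi\ge\psi(z)-\frac32q^2t_*\ge\psi(z)/4>\ve^4$. This contradicts \eqref{shore} and proves \eqref{bank}.

By (ii) in the direction $(1,-1)/\sqrt2$ and by \eqref{shore}, $w\le\ve+\ve^4<1$ on $E$. Hence $E\subset O$. Let $\gamma$ be a stream starting in $E$. While it stays in $O$,
\[
(\psi\circ\gamma)'\le1-m_*\le-\frac{\psi^2}{8(\psi+\ve)^2}.
\]
The length of this initial arc is therefore at most
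\[
\int_{\ve^2}^{N+1}16\Big(1+\frac{\ve^2}{r^2}\Big)dr\le16(N+2)<17N.
\]
In view of \eqref{shore} and $x_2\le\psi$, the stream can first leave $O$ only at a point where
\begin{equation}\label{focus}
\psi\le\ve^2,\qquad|x_2|\le\ve,\qquad-N^2+3N\le x_1\le-3N.
\end{equation}

\step{3}{The focused stream stays within $O(\ve)$ of the axis} In the open strip $Z:=(-N^2,-\delta)\times(-\delta/8,\delta/8)$ we have $\psi\ge0$ and $m_*\ge|g'|-L\ve^3$. For $x_1\le-2$ this follows from \eqref{sat} and $|g'|=1$, and for $x_1\ge-2$ it follows from \eqref{bare}. Hence, while $\gamma=(\gamma_1,\gamma_2)$ stays in $Z$,
\[
(\psi\circ\gamma)'\le L\ve^3-|g'|(1-\gamma_1')\le L\ve^3-(1-\gamma_1').
\]
Consider an arc of length $\ell$ in $Z$ that begins at the point \eqref{focus}, and let $I$ be the integral of $1-\gamma_1'$ over it. Then $I\le\ve^2+L\ve^3\ell$ and $\ell\le I+N^2-3N$. For small $\ve$ this gives $\ell\le N^2$ and $I\le2\ve^2$. Since $(\gamma_2')^2\le2(1-\gamma_1')$, the coordinate $x_2$ changes by at most $\sqrt{2I\ell}\le2N\ve$, while $x_1$ decreases by at most $I$. Thus the stream can leave $Z$ only at a point
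\[
(-\delta,\zeta)\quad\text{with }|\zeta|\le3N\ve.
\]

\step{4}{The stream follows one of the two channels} Assume that $\gamma$ reaches this point, since otherwise there is nothing left to prove, and restart its arc length $l$ there. By \eqref{bare},
\begin{equation}\label{descent}
u(\gamma(l))\le3\delta-l,\qquad|\gamma(l)|\le l+2\delta.
\end{equation}
As long as $\gamma(l)\in Q_2$, choose the sign $\jmath$ with $s_\jmath=-\Lambda$ at this point. From \eqref{sat} and \eqref{descent} we get
\[
l-3\delta\le s_\jmath\le3,\qquad n_\jmath^2\le(l+2\delta)^2-\big((l-3\delta)^+\big)^2\le40\delta\le b^2/4.
\]
For $l\ge\frac34$ the stream thus lies in $\Sigma_\jmath[\frac12,3]$, and $\jmath$ does not change, since the channels are disjoint. It can reach $\partial Q_2$ only on $s_\jmath=3$, and then $3-2\delta\le l\le3+3\delta$. From there up to $l^*:=3+4\delta$ it remains in $\Sigma_\jmath[2,\frac72]$, because $6\delta<b/2$.

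For $l\ge l^*$ we have $u\le-3-\delta$, whereas $u\ge-3$ on $Q_2\cup\partial B_\jmath$. If the stream extends to $l^*$, it is therefore in the interior of $B_\jmath$ and never leaves it. Hence $\gamma$ stays in $Q$, and it can meet $D_\iota$ only if it extends to $l^*$ with $\jmath=\iota$. Suppose that this happens, and put
\[
V(l):=u(\gamma(l))+s_\iota(\gamma(l)).
\]
Then $V'\le1-m_*\le0$, and $V\le5\delta$ by \eqref{descent}. In case (b) the stream crosses the middle of the gate, where $V\ge y_0+s_\iota\ge\lambda/2>5\delta$. This contradiction settles case (b).

\step{5}{The ripple raises the level of its channel} Consider case (a). Since $y_0(\gamma(l^*))\le-3-\delta$ and $|\ph_\iota'|\le1$, we have $s_\iota(\gamma(l^*))\ge3+\delta/2>p_{k-1}$. Thus the stream crosses the entire ripple. We claim that
\begin{equation}\label{closed}
V(\tfrac34)>\ve/2.
\end{equation}
Otherwise $V\le\ve/2$ throughout the crossing. Each of the $k$ descents starts at the level $\ph_\iota(p_k)\ge-\ve/8$. Over the first quarter of its height we then have $w=V-\ph_\iota\le7\ve/8$, and so $m-1\ge\rho(\frac78)|\ph_\iota'|$. As $|(s_\iota\circ\gamma)'|\le1$, each descent reduces $V$ by at least $\rho(\frac78)\ve/4$. On arrival at $s_\iota=p_{k-1}$ we obtain
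\[
-\ve/8\le\ph_\iota(p_k)=\ph_\iota(p_{k-1})\le V\le\ve/2-k\rho(\tfrac78)\ve/4,
\]
which is impossible for large $k$. This proves \eqref{closed}.

\step{6}{Reflection} Let $\tilde\gamma:=(\gamma_1,2\zeta-\gamma_2)$ on $[0,\frac34]$. Both curves start at $(-\delta,\zeta)$ and stay in $[-1,1]^2$, where $y_0=-2x_1$. With $\Gamma(l,r):=1+\rho_\ve(r+2\gamma_1(l))$, we have
\[
(u\circ\gamma)'\le-\Gamma(l,u\circ\gamma),\qquad(u\circ\tilde\gamma)'\ge-\Gamma(l,u\circ\tilde\gamma).
\]
Since $\Gamma$ is Lipschitz in $r$, Gronwall's lemma gives $u\circ\tilde\gamma\ge u\circ\gamma$. The point $\tilde\gamma(\frac34)$ is the mirror image of $\gamma(\frac34)$ in the $x_1$-axis, shifted by $(0,2\zeta)$. For small $\ve$ it lies in $\Sigma_o[\frac12,2]$, and at this point \eqref{closed} yields
\[
u+s_o\ge V(\tfrac34)-2|\zeta|\sin\theta>\frac\ve2-\frac{6\ve}{100}>\frac\ve4.
\]
This contradicts \eqref{open} and settles case (a).\h

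\section{Divergence, Nonuniqueness, and Optimal Control}\label{s:main}

Fix a tolerance $\eta\in(0,\frac12)$. We say that a solution $y$ {\em fills} a set $\Omega'\subset\Omega$ if
\[
\int_{\Omega'}\big(y(t)-y(0)\big)\,dx\ge(t-\eta T)\|f\|_1\quad\text{for all }t\in[0,T].
\]
By Theorem~\ref{t:comp}(i), the rest of $\Omega$ then receives a mass of at most $\eta T\|f\|_1$. If two solutions fill disjoint sets, their final deposits are at least $2(1-2\eta)T\|f\|_1$ apart in $L^1(\Omega)$. The largest distance allowed by the mass bound is $2T\|f\|_1$.

\begin{thm}{\bf(divergence, nonuniqueness, and instability on a smooth surface).}\label{t:main}
Let $\Omega\subset\R^2$ be a bounded Lipschitz domain, let $T>0$, and let $f\in C(\overline\Omega)$ satisfy $f\ge0$, $f\not\equiv0$. Let $\eta\in(0,\frac12)$ and a sequence of positive numbers tending to zero be given. Then there exist a subsequence $\{\ve_k\}$, a surface $y_0\in C_c^\infty(\Omega)$, and open sets $\Omega_\pm\subset\Omega$ with disjoint closures such that the following hold for every profile $\rho$.

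{\rm(i)} For all large $k$, the solution $y_{\ve_k}$ fills $\Omega_+$ if $k$ is even and $\Omega_-$ if $k$ is odd.

{\rm(ii)} The cluster points of $y_\ve$ as $\ve\downarrow0$ form a compact connected set with more than one element. In particular, $\QVI_0(y_0)$ has a continuum of solutions with $\partial_ty\in L^2(0,T;H^{-1}(\Omega))$.

{\rm(iii)} There are nonnegative $\Xi_\pm\in C_c^\infty(\Omega)$ such that, for every $\lambda\in(0,1]$, problem $\QVI_0(y_0+\lambda\Xi_\pm)$ is solvable and all its solutions fill $\Omega_\mp$. Hence no selection of solutions to $\QVI_0$ is continuous at $y_0$ as a map from $C_c^\infty(\Omega)$ to $L^1((0,T)\times\Omega)$.
\end{thm}
\pf We cover most of the source by small copies of the switch.

\step{1}{Choice of the surface} Choose $c>0$ and $N\ge100$ with
\[
\int_{\{f>c\}}f>\Big(1-\frac\eta4\Big)\|f\|_1,\qquad\|f\|_\infty|\Omega|\,\frac{|\widehat Q\setminus E|}{|\widehat Q|}\le\frac\eta4\|f\|_1.
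\]
Enlarge the constant $C_N$ of Theorem~\ref{t:route} so that it also bounds $g-h$ on $Q_1$ and $\Lambda-h$ on $Q_2$. Tile the plane by translates $x^j+r\widehat Q$, and call {\em cells} those contained in the open set $\{x\in\Omega\mid f(x)>c\}$. For a set $A\subset\widehat Q$, let $[A]$ be the union of the sets $x^j+rA$ over all cells. For a function $z$ supported in the interior of $\widehat Q$, let $[z]$ equal $rz((x-x^j)/r)$ on each cell and zero elsewhere. Fix $r$ so small that
\begin{equation}\label{r}
\int_{[E]}f\ge\Big(1-\frac\eta2\Big)\|f\|_1,\qquad C_Nr\Big(\frac{\|f\|_1}c+|\Omega|\Big)\le\frac\eta2T\|f\|_1.
\end{equation}
Next select the subsequence so that $d_k:=\ve_k/r$ satisfies \eqref{dk}, and put
\[
H:=5+\frac{T\|f\|_1}{2br^3},\qquad y_0:=[Y],\qquad\Omega_\pm:=[D_\pm],\qquad\Xi_\pm:=[\xi_\pm^3].
\]
This order of choices is legitimate because $C_N$ does not depend on $H$ or on $\{d_k\}$. None of the choices depends on $\rho$.

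\step{2}{Where the material settles} Let $\tilde y_0\in C_c^1(\Omega)$ agree with $[Y+\lambda\xi]$ on the cells. Suppose that $\lambda$, $\xi$, $\iota$, and $\ve/r$ (in place of $\ve$) fall under case (a) or (b) of Theorem~\ref{t:route}. We claim that every solution $y$ of $\QVI_\ve(\tilde y_0)$ fills $\Omega_{-\iota}$.

On each cell, raise the surface to the rescaled copy of $\max(Y+\lambda\xi,g)$ on $Q_1$ and of $\max(Y+\lambda\xi,\Lambda)$ on $Q_2$. By \eqref{h3}, the result is Lipschitz and satisfies the hypotheses of Theorem~\ref{t:comp}(ii). Thus $y(t)$ lies above it for $t\ge t_0:=C_Nr/c$.

For such $t$, the function $u(x):=r^{-1}y(t,x^j+rx)$ is feasible for the rescaled surface and the parameter $\ve/r$, and the rescaling preserves streams. It satisfies \eqref{sat}, the last inequality coming from the mass bound and the choice of $H$. Hence Theorem~\ref{t:route} applies on every cell. Theorem~\ref{t:stream}, with the compact sets $[E]$ and $F:=[Q\setminus D_\iota]$, now gives
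\[
\partial_ty(t)(F)\ge(1-\eta/2)\|f\|_1\quad\text{for a.e.\ }t\ge t_0.
\]
We integrate in time and use that $y-\tilde y_0\le C_Nr$ on $F\setminus\Omega_{-\iota}$. By \eqref{r},
\[
\int_{\Omega_{-\iota}}\big(y(t)-\tilde y_0\big)\ge\Big(1-\frac\eta2\Big)\|f\|_1(t-t_0)-C_Nr|\Omega|\ge(t-\eta T)\|f\|_1.
\]
For $t\le t_0$ the last expression is negative, so the claim holds for all $t$.

\step{3}{Conclusions} Case (a) with $\lambda=0$ gives (i). By compactness, one cluster point fills $\Omega_+$ and another fills $\Omega_-$, and so (ii) follows from Theorem~\ref{t:cluster}. The same theorem gives solvability in (iii), and case (b) with $\ve=0$ shows which set is filled. Finally, the deposits for $y_0+\lambda\Xi_+$ and $y_0+\lambda\Xi_-$ at time $t$ are at least $2(t-2\eta T)\|f\|_1$ apart in $L^1(\Omega)$, whereas both surfaces tend to $y_0$ in $C_c^\infty(\Omega)$ as $\lambda\downarrow0$.\h

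The divergence of the states survives optimization. Put $\bar J:=\frac12T^2\|f\|_1$. By the mass bound, the accumulation term in $(\mathbb P_\ve)$ always lies in $[0,\bar J]$.

\begin{thm}{\bf(divergence of optimal values and optimal controls).}\label{t:control}
Apply Theorem~{\rm\ref{t:main}} with $\eta=1/256$. Let $y_0^{\rm ref}$ be the resulting surface, let $\Omega_0:=\Omega_-$, and denote by $J_k$ the infimum in $(\mathbb P_{\ve_k})$.

{\rm(i)} There exist $\sigma>0$ and a nonzero, nonnegative $\Xi\in C_c^\infty(\Omega)$ such that, for
\[
\mathcal A=\big\{y_0^{\rm ref}+\lambda\Xi\;\big|\;0\le\lambda\le2\big\},
\]
problem $(\mathbb P_\ve)$ has an optimal solution for each $\ve>0$. For all large $k$, every optimal parameter $\lambda_k$ of $(\mathbb P_{\ve_k})$ satisfies
\[
\lambda_k\le\tfrac14,\quad J_k\le\bar J/128\quad(k\text{ even}),\qquad\quad\lambda_k>\tfrac12,\quad J_k\ge\bar J/32\quad(k\text{ odd}).
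\]

{\rm(ii)} Let $\sigma>0$ be arbitrary, and let $\mathcal A\subset C^1_c(\Omega)$ be any set containing $y_0^{\rm ref}$ whose elements agree with $y_0^{\rm ref}$ on the cells. Then $J_k\le\bar J/128$ for large even $k$, and $J_k\ge127\bar J/128$ for large odd $k$.
\end{thm}
\pf The accumulation term is at most $2\eta\bar J=\bar J/128$ for a state that fills $\Omega_+$, and at least $127\bar J/128$ for one that fills $\Omega_-$. The threshold $k_0$ in Step~2 of the preceding proof does not depend on the surface outside the cells. This proves (ii).

For (i), put $\Xi:=[\xi_-^{3/2}]$, and choose $\sigma$ so that the control cost equals $\lambda^2\bar J/8$. Minimizers exist by Theorem~\ref{t:reg}. For large even $k$, the choice $\lambda=0$ costs at most $\bar J/128$, which forces $\lambda_k\le\frac14$. For large odd $k$, every $\lambda\le\frac12$ falls under case (a) with $\iota=+$ and costs at least $127\bar J/128$. The choice $\lambda=2$ falls under case (b) with $\iota=-$ and costs at most $65\bar J/128$. Thus $\lambda_k>\frac12$, and the control cost alone exceeds $\bar J/32$.\h

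\section{Concluding Remarks}\label{s:concl}

Smooth data and the absence of boundary influx do not make Prigozhin's QVI well posed in the plane. Its regularization is well posed for each $\ve>0$, but it need not select a solution in the limit, and no sequence of parameters fixed in advance converges for all smooth surfaces. Any further smoothing or discretization that converges for fixed $\ve$ inherits the divergence of the states when it is refined fast enough relative to $\ve$. A derivation of optimality conditions that relies on convergence of the regularized states therefore needs hypotheses beyond smoothness, or must allow for a set-valued limit.

Our surfaces are specially designed and are not analytic, and we make no claim about typical ones. The admissible sets in Theorem~\ref{t:control} are also special, and do not include the full $H_0^1$ box of \cite{AAMNR}. Profiles that are flat at $r=0$ and the anisotropic norms considered in \cite{AAMNR} are not covered by our proofs. The focusing used a straight segment of exactly critical slope in the graph of $y_0$. In an analytic graph such a segment would extend to the boundary, so the construction does not carry over to analytic surfaces.

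\begin{thebibliography}{99}
\bibitem{AAMNR} H. Antil, R. Arndt, B. S. Mordukhovich, D. Nguyen, and C. N. Rautenberg, {\em Optimal control of a quasi-variational sweeping process}, arXiv:2209.00075.
\bibitem{AEW} G. Aronsson, L. C. Evans, and Y. Wu, {\em Fast/slow diffusion and growing sandpiles}, J. Differential Equations, 131 (1996), pp.~304--335.
\bibitem{BP} J. W. Barrett and L. Prigozhin, {\em A quasi-variational inequality problem arising in the modeling of growing sandpiles}, ESAIM Math. Model. Numer. Anal., 47 (2013), pp.~1133--1165.
\bibitem{BP2} J. W. Barrett and L. Prigozhin, {\em Sandpiles and superconductors: nonconforming linear finite element approximations for mixed formulations of quasi-variational inequalities}, arXiv:1306.4455.
\bibitem{CFM} L. A. Caffarelli, M. Feldman, and R. J. McCann, {\em Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs}, J. Amer. Math. Soc., 15 (2002), pp.~1--26.
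\bibitem{CCSp} G. Ciampa, G. Crippa, and S. Spirito, {\em Smooth approximation is not a selection principle for the transport equation with rough vector field}, Calc. Var. Partial Differential Equations, 59 (2020), article 13.
\bibitem{CCSo} M. Colombo, G. Crippa, and M. Sorella, {\em Anomalous dissipation and lack of selection in the Obukhov--Corrsin theory of scalar turbulence}, Ann. PDE, 9 (2023), article 21.
\bibitem{CF} G. Crasta and S. Finzi Vita, {\em An existence result for the sandpile problem on flat tables with walls}, arXiv:0801.3809.
\bibitem{EG} L. C. Evans and W. Gangbo, {\em Differential equations methods for the Monge--Kantorovich mass transfer problem}, Mem. Amer. Math. Soc., 137 (1999), no.~653.
\bibitem{MRS} F. Miranda, J. F. Rodrigues, and L. Santos, {\em Evolutionary quasi-variational and variational inequalities with constraints on the derivatives}, arXiv:1805.06190.
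\bibitem{P} L. Prigozhin, {\em Variational model of sandpile growth}, European J. Appl. Math., 7 (1996), pp.~225--235.
\bibitem{RS} J. F. Rodrigues and L. Santos, {\em Quasivariational solutions for first order quasilinear equations with gradient constraint}, Arch. Ration. Mech. Anal., 205 (2012), pp.~493--514.
\bibitem{RS2} J. F. Rodrigues and L. Santos, {\em Variational and quasi-variational inequalities with gradient type constraints}, arXiv:1809.02059.
\bibitem{YW} T. Yamada and S. Watanabe, {\em On the uniqueness of solutions of stochastic differential equations}, J. Math. Kyoto Univ., 11 (1971), pp.~155--167.
\end{thebibliography}

\end{document}
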